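# CONTINUOUS CONVERSION OF DENSE LAYERS INTO DIAGONAL-CIRCULANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dense layer of size $n$ and low rank $k$ can be approximated by a diagonal-circulant ReLU network of width $n$ and small depth. We ask whether the compact weights can be chosen as continuous functions of the dense ones. For complex weights we answer exactly: at width $N$, with $n\le N\le 2n-1$, converting all layers of rank at most $k$ takes $\min(k+1,\,2n-N)$ continuous rules. With fewer rules, at any depth, some layer is approximated no better than by a constant. In particular, a single continuous conversion exists if and only if $N\ge 2n-1$, even for rank one. The optimal number of rules is attained at depth $O(k\log^2(2n/k))$, and a single rule at depth $O(k\log(2n/k))$, whatever the accuracy. For real weights, the least width for a single rule is $2n-2$ or $2n-1$. The lower bound also limits gradient flow with restarts.

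## 1 INTRODUCTION

Replacing dense weight matrices by structured ones is a standard way to make a neural network smaller. Products of diagonal and circulant matrices are a popular choice, because each factor has $n$ parameters and is fast to apply (Cheng et al., 2015; Moczulski et al., 2015).

*The Expressive Power of Deep Neural Networks with Circulant Matrices* (Anonymous; see also Araujo et al., 2019) explains why few factors can suffice. It approximates a matrix of rank $k$, for $k$ dividing $n$, by $4k+1$ factors. It then uses biases to turn the product into a ReLU network of the same width.

That construction treats one matrix at a time. It chooses singular vectors and factors polynomials, and these choices can jump when the matrix moves. Yet one often wants the compact weights to follow the dense ones: while a model is fine-tuned, when another network generates the weights, or when they are fitted by gradient steps from a fixed starting point. Can the jumps be avoided?

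We show that at width $n$ they cannot, and we count them. The layers of rank at most $k$ must be divided among exactly $\min(k+1,2n-N)$ continuous conversion rules at width $N$. Low rank therefore reduces the depth and the number of rules, but not the width needed for a single rule. We also give conversions that use the optimal number of rules and keep the depth nearly linear in $k$. They use no singular vectors and need no divisibility assumption.

## 2 RELATED WORK

Huhtanen & Perämäki (2015) showed that products of $2n-1$ diagonal and circulant factors are dense in $\mathbb C^{n\times n}$. The rank-based decomposition above refines this result. Recent work studies factorization lengths for other structures (Ju & Kim, 2026) and networks with diagonal plus low-rank layers (Chen et al., 2026). These results concern one target at a time.

The closest work on families of matrices is that of Vaserstein (1988). A continuous map from a finite-dimensional normal space to $SL_n(\mathbb C)$ is a product of continuous elementary matrices exactly when it is null-homotopic. Ivarsson & Kutzschebauch (2012) proved the holomorphic analogue. An obstruction for invertible targets and linear factors at width $n$ is thus classical. We allow singular targets and factors, extra coordinates, nonlinear activations and several rules. We know of no earlier bound on the width or the number of rules in this setting.

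Continuous parameter selection was studied by DeVore et al. (1989) and, for ReLU networks, by Yarotsky (2018), with the number of parameters as the resource. Counting continuous branches follows Smale (1987). Topological limits of narrow dense networks appear in Hanin & Sellke (2017) and Ren & Lim (2026). Our obstruction is absent for dense networks, which represent our targets continuously at width $n$ by copying their weights.

We borrow several tools. The lower bound uses a Borsuk–Ulam theorem for products of spheres (Fadell & Husseini, 1988). Lemma 5 is a known construction of transitive matrix spaces (Davidson et al., 2008, Theorem 1.2, building on Azoff). Covering by omitted eigenvalues follows Singhof (1975). Removing entries by rescaling follows Strassen (1987), and computing in occupied registers follows Ben-Or & Cleve (1992).

## 3 CONVERTING DENSE LAYERS CONTINUOUSLY

### 3.1 Preliminaries on circulant matrices

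Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Indices of vectors and matrices start at $0$. Norms are Euclidean or spectral unless marked otherwise, and logarithms are in base 2. A matrix is *Toeplitz* if its $(p,q)$ entry depends only on $p-q$, and *Hankel* if it depends only on $p+q$. An $N\times N$ matrix is *circulant* if the entry depends only on $p-q \bmod N$.

Our point of comparison is the following result.

**Theorem 1** (Anonymous; Araujo et al., 2019). *If $A\in\mathbb C^{n\times n}$ has rank at most $k$ and $k$ divides $n$, then $A$ is a limit of products of $4k+1$ diagonal and circulant $n\times n$ matrices.*

### 3.2 Width, depth and number of continuous rules

We address three questions. Which widths allow a continuous conversion? How many rules are needed at smaller widths? Does low rank still give small depth?

**Definition 1** (Diagonal-circulant ReLU networks). Write $f_{A,b}(x)=\mathrm{ReLU}(Ax+b)$. Over $\mathbb C$, ReLU acts separately on real and imaginary parts, as in Araujo et al. (2019). A *diagonal-circulant ReLU network* of width $N$ and depth $L$ is a map
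$$f_{D_LC_L,\beta_L}\circ\dots\circ f_{D_1C_1,\beta_1}$$
on $\mathbb K^N$, with $D_i$ diagonal and $C_i$ circulant. For $N\ge n$ it acts on $\mathbb K^n$: we pad the input with zeros and read the first $n$ outputs.

For $1\le k\le n$, the targets form the compact set
$$\mathcal T_k=\{(A,b)\in\mathbb K^{n\times n}\times\mathbb K^n:\ \operatorname{rank}A\le k,\ \|A\|\le1,\ \|b\|_\infty\le2\}.$$

**Definition 2** (Rules). A *rule* is a continuous map $\theta$ from $\mathcal T_k$ to the weights and biases of a diagonal-circulant ReLU network $\mathcal N_\theta$ of fixed width and depth. Its error on a target is
$$\operatorname{err}_\theta(A,b)=\sup_{x\in\mathbb K^n,\ \|x\|\le1}\|\mathcal N_{\theta(A,b)}(x)-f_{A,b}(x)\|.$$
A list of rules *has accuracy $\epsilon$* if on every target at least one of them has error less than $\epsilon$.

The constant output $\mathrm{ReLU}(b)$ always has error at most $1$. With too few rules, this cannot be improved.

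**Proposition 2.** *Let $N\ge n$. No list of $s$ rules of width $N$, of any depths, has accuracy $1$ if*
$$s\le\min(k,\,2n-N-1)\ \text{ for }\mathbb K=\mathbb C,\qquad s\le\min(k,\,2n-N-2)\ \text{ for }\mathbb K=\mathbb R.$$

The proof follows the difference between the hidden states of two opposite inputs. A diagonal-circulant layer can be applied in steps that each change only two real dimensions. With two auxiliary dimensions, the successive differences can therefore be joined into a path that avoids zero. A Borsuk–Ulam argument finds a target on which the paths of all $s$ rules meet zero.

The next two results are constructions.

**Proposition 3.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $N\ge2n-1$. For every $\epsilon>0$ there is a single rule of width $N$ and accuracy $\epsilon$ whose depth is at most*
$$L(n,k)=(2k+2)\big(\log(n/k)+2\big)+1.$$

**Proposition 4.** *Let $\mathbb K=\mathbb C$ and $n\le N\le2n-2$. For every $\epsilon>0$ there is a list of $\min(k+1,2n-N)$ rules of width $N$ and accuracy $\epsilon$. Their depth is $O(k\log^2(2n/k))$, with an absolute implied constant.*

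Both constructions replace the singular value decomposition by a sequence of block-diagonal parts of $A^*A$, with blocks that double in size. Passing from one to the next is a linear problem, so its approximate solutions can be averaged into a continuous choice.

Together, the three propositions give our main result.

**Corollary 1.** *Let $\mathbb K=\mathbb C$, $1\le k\le n\le N$ and $0<\epsilon\le1$. The least number of rules of width $N$ with accuracy $\epsilon$ is*
$$\max\big(1,\ \min(k+1,\,2n-N)\big).$$

*Proof.* For $N\ge2n-1$, use Proposition 3. Otherwise Proposition 4 gives this many rules, and Proposition 2 excludes any smaller number. □

Over $\mathbb R$, Propositions 2 and 3 show that the least width for one rule is $2n-2$ or $2n-1$.

At width $2n-1$, the depth in Proposition 3 is optimal up to the logarithm, by the argument of DeVore et al. (1989). Let $b_0$ have all entries equal to $1$ over $\mathbb R$, or to $1+i$ over $\mathbb C$. Then $f_{A,b_0}(x)=Ax+b_0$ on the unit ball. Consider the sphere of norm-one matrices supported on the first $k$ columns. If $3NL<nk$, the Borsuk–Ulam theorem gives an $A$ on this sphere with $\theta(A,b_0)=\theta(-A,b_0)$, and one of the two errors is at least $1$. So a single rule of accuracy $1$ needs $L\ge nk/(3N)$.

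The conversion extends to deep networks.

**Corollary 2.** *Fix $k_1,\dots,k_l$, a compact set $\mathcal X\subset\mathbb K^n$ and $\epsilon>0$. Every network $f_{A_l,b_l}\circ\dots\circ f_{A_1,b_1}$ with $(A_i,b_i)\in\mathcal T_{k_i}$ is within $\epsilon$ on $\mathcal X$ of a diagonal-circulant ReLU network of width $2n-1$ and depth at most $\sum_iL(n,k_i)$, whose parameters depend continuously on the $(A_i,b_i)$.*

*Proof.* The proof of Proposition 3 gives networks that send $(x,0)$ to $(f_{\tilde A_i,b_i}(x),0)$ on any prescribed bounded set, with $\tilde A_i$ uniformly as close to $A_i$ as we wish. Compose them. The intermediate states are uniformly bounded and ReLU is 1-Lipschitz, so the total error tends to zero uniformly. □

## 4 A CONSEQUENCE FOR TRAINING

Training for a fixed time is a continuous procedure, so the lower bound applies to it. Let $W(\theta)$ be the upper left $n\times n$ block of a product $D_LC_L\cdots D_1C_1$ of width $N$. Consider gradient flow on $\ell_A(\theta)=\|W(\theta)-A\|_F^2$.

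**Corollary 3.** *Let $s$ satisfy the inequality of Proposition 2. For every depth and every $s$ initializations, there is a matrix $A$ with $\operatorname{rank}A\le k$ and $\|A\|\le1$ on which all $s$ flows have loss at least $1$ at all times. This holds even if the initializations depend continuously on $A$.*

*Proof.* The flows exist for all time, because $\int\|\dot\theta\|^2dt$ is bounded by the initial loss. They depend continuously on $A$. The set of $A$ for which some flow has loss below $1$ at time $t$ is open, and it grows with $t$. If these sets covered all targets, then by compactness one of them would. Lemma 3 would turn the parameters at that time into $s$ rules of accuracy $1$. □

For complex weights at width $n$ and $k<n$, no depth makes $k$ restarts sufficient for all targets of rank at most $k$. This is a worst-case statement, and the bad targets may have measure zero.

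## 5 CONCLUSIONS

We determined how many continuous rules are needed to convert low-rank layers into complex diagonal-circulant networks, for every rank and width. The optimal number is attained at a depth nearly linear in the rank. We have not decided whether the logarithms in the depth are necessary, or which of $2n-2$ and $2n-1$ is the real threshold. As in Theorem 1, we give no bound on the size of the weights as $\epsilon\to0$.

## REFERENCES

Anonymous. The expressive power of deep neural networks with circulant matrices. Manuscript under double-blind review.

A. Araujo, B. Negrevergne, Y. Chevaleyre, and J. Atif. Understanding and training deep diagonal circulant neural networks. arXiv:1901.10255, 2019.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21, 1992.

Y. Chen, A. Li, J. Kim, and J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.

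Y. Cheng, F. X. Yu, R. S. Feris, S. Kumar, A. Choudhary, and S. F. Chang. An exploration of parameter redundancy in deep networks with circulant projections. *ICCV*, 2015.

K. R. Davidson, L. W. Marcoux, and H. Radjavi. Transitive spaces of operators. *Integral Equations Operator Theory*, 2008. arXiv:0706.2449.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 8, 1988.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

M. Huhtanen and A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.*, 21, 2015.

B. Ivarsson and F. Kutzschebauch. Holomorphic factorization of mappings into $SL_n(\mathbb C)$. *Ann. of Math.*, 175, 2012.

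J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.

M. Moczulski, M. Denil, J. Appleyard, and N. de Freitas. ACDC: A structured efficient linear layer. arXiv:1511.05946, 2015.

J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

W. Singhof. On the Lusternik–Schnirelmann category of Lie groups. *Math. Z.*, 145, 1975.

S. Smale. On the topology of algorithms, I. *J. Complexity*, 3, 1987.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.

L. N. Vaserstein. Reduction of a matrix depending on parameters to a diagonal form by addition operations. *Proc. Amer. Math. Soc.*, 103, 1988.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## 6 SUPPLEMENTAL MATERIAL: TECHNICAL LEMMAS AND PROOFS

### 6.1 The lower bound

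**Lemma 1** (Borsuk–Ulam for products of spheres). *Let $g_1,\dots,g_m$ be continuous real functions of $(z_1,\dots,z_s)\in(S^d)^s$. Suppose that $g_a$ is odd in $z_j$ for $j\in J_a$ and even in the other variables. If*
$$\prod_{a=1}^m\ \sum_{j\in J_a}t_j\ne0\quad\text{in }\ \mathbb F_2[t_1,\dots,t_s]/(t_1^{d+1},\dots,t_s^{d+1}),$$
*then the $g_a$ have a common zero.*

*Proof.* The functions define a section of a sum of real line bundles over $(\mathbb{RP}^d)^s$. The product is the top Stiefel–Whitney class of this sum. That class vanishes if there is a nowhere zero section. □

**Lemma 2.** *For every rule $\theta$ of width $N$ there is a continuous map $\Gamma(A,v,u,\tau)\in\mathbb K^N\times\mathbb R^2$, defined for $(A,b_0)\in\mathcal T_k$, $v,u\in\mathbb K^n$ and $\tau\in[0,1]$, such that:*

1. *$\Gamma(A,-v,-u,\tau)=-\Gamma(A,v,u,\tau)$;*
2. *$\Gamma$ equals $v$ at $\tau=0$ and $u$ at $\tau=1$, both padded with zeros;*
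3. *if $\|v\|=\|u\|=1$ and $\operatorname{err}_\theta(A,b_0)+\|Av-u\|<1$, then $\Gamma\ne0$ for all $\tau$.*

*Proof.* The space $\mathbb K^N$ is a direct sum of real subspaces of dimension at most two that are invariant under all circulant matrices. Over $\mathbb C$ these are the Fourier lines. Over $\mathbb R$ each is spanned by the sine and cosine of one frequency.

Apply each circulant to one such component at a time. Apply each diagonal, bias and ReLU to one coordinate at a time. This writes the network as a composition of steps $\varphi_1,\dots,\varphi_m$, jointly continuous in $A$ and the state. They satisfy $\varphi_i(x)-x\in E_i$ for fixed real subspaces $E_i$ of dimension at most two. Fix real-linear maps $\pi_i:\mathbb K^N\to\mathbb R^2$ that are injective on $E_i$.

Let $h_i(v)$ be the state after $i$ steps on input $v$, and put $\delta_i=(h_i(v)-h_i(-v))/2$. Then $\delta_i$ is odd in $v$, $\delta_0$ is the padded $v$, and $\delta_i-\delta_{i-1}\in E_i$. Define $\Gamma$ by concatenating the arcs
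$$\big((1-t)\delta_{i-1}+t\delta_i,\ \ t(1-t)\,\pi_i\delta_{i-1}\big),\qquad t\in[0,1],\quad i=1,\dots,m,$$
and then the straight segment from $(\delta_m,0)$ to the padded $u$. Properties 1 and 2 are immediate.

Assume the hypothesis of property 3. Since $f_{A,b_0}(\pm v)=\pm Av+b_0$, the first $n$ coordinates of $\delta_m$ are within $\operatorname{err}_\theta(A,b_0)$ of $Av$. They are therefore at distance less than $1$ from the unit vector $u$. Hence the last segment avoids zero, and $\delta_m\ne0$. No earlier $\delta_i$ vanishes, since two states that coincide remain equal.

Suppose that arc $i$ vanishes at some $0<t<1$. Its first component gives $\delta_{i-1}=-t(\delta_i-\delta_{i-1})\in E_i$. Its second gives $\pi_i\delta_{i-1}=0$. Thus $\delta_{i-1}=0$, a contradiction. □

*Proof of Proposition 2.* Let $\kappa=\dim_{\mathbb R}\mathbb K$. In both cases the hypothesis says that $s\le k$ and
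$$\kappa N+2+\kappa(s-1)\le2\kappa n-1.\tag{1}$$
Suppose that $\theta_1,\dots,\theta_s$ have accuracy $1$. The errors are continuous on a compact set, so $\min_j\operatorname{err}_{\theta_j}\le1-\gamma$ everywhere for some $\gamma>0$. Let $\Gamma_j$ be the map of Lemma 2 for $\theta_j$.

For $j=1,\dots,s$, let $z_j=(p_j,q_j)$ range over the unit sphere $S^{2\kappa n-1}$ of $\mathbb K^n\times\mathbb K^n$. Put
$$v_j=\frac{p_j}{\max(\|p_j\|,1/2)},\qquad u_j=\frac{q_j}{\max(\|q_j\|,1/2)},$$
and let $\tau_j$ be $2\|q_j\|^2-1/2$, clipped to $[0,1]$. Then $v_j$ is a unit vector if $\tau_j<1$, and $u_j$ is a unit vector if $\tau_j>0$.

Let $\mathbf V$ and $\mathbf U$ have columns $v_j$ and $u_j$, and define
$$A_0=\mathbf U\mathbf V^*(\mathbf V\mathbf V^*+\gamma^2I)^{-1},\qquad A=A_0/\max(1,\|A_0\|).$$
The matrix $A$ is continuous and even in each $z_j$. It has norm at most $1$ and rank at most $s\le k$. Consider the equations
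$$\Gamma_j(A,v_j,u_j,\tau_j)=0\quad(1\le j\le s),\qquad v_i^*v_j-u_i^*u_j=0\quad(i<j).$$
Each equation of the first kind has $\kappa N+2$ real components, which are odd in $z_j$. Each of the second kind has $\kappa$ real components, which are odd in $z_i$ and in $z_j$. All are even in the remaining variables. The product in Lemma 1 is therefore
$$\prod_jt_j^{\kappa N+2}\prod_{i<j}(t_i+t_j)^\kappa.$$
In the lexicographic order with $t_s>\dots>t_1$, its leading monomial is $\prod_jt_j^{\kappa N+2+\kappa(j-1)}$, with coefficient $1$. By (1), this monomial survives in the quotient. So the equations have a solution.

At a solution, property 2 of Lemma 2 excludes $\tau_j\in\{0,1\}$. Hence all $v_j$ and $u_j$ are unit vectors, and $\mathbf U^*\mathbf U=\mathbf V^*\mathbf V$. It follows that $\mathbf U=Q\mathbf V$ for an isometry $Q$ of $\mathbb K^n$. Thus $\|A_0\|\le1$, so $A=A_0$, and
$$\|A\mathbf V-\mathbf U\|=\gamma^2\|(\mathbf V\mathbf V^*+\gamma^2I)^{-1}\mathbf V\|\le\sup_{\sigma\ge0}\frac{\gamma^2\sigma}{\sigma^2+\gamma^2}=\frac\gamma2.$$
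Choose $j$ with $\operatorname{err}_{\theta_j}(A,b_0)\le1-\gamma$. Property 3 gives $\Gamma_j(A,v_j,u_j,\tau_j)\ne0$, a contradiction. □

The proof allows any continuous coordinatewise activation in the converted network. It also applies to complex layers tested only on real inputs, the convention of Anonymous. Taking $s=1$ and $z_1$ in the sphere of $\mathbb R^n\times\mathbb C^n$ excludes a single rule when $2N+2\le3n-1$. This includes $N=n\ge3$.

### 6.2 One rule

From now on, matrices are continuous functions on a compact metric space $\Omega$, and limits are uniform on $\Omega$. Index sets and partitions are fixed. We write $P_U$ for the projection onto the coordinates in $U$.

An $N\times N$ matrix has *cost at most $c$* if it is a limit of products $D_cC_c\cdots D_1C_1D_0$ with continuous diagonal and circulant factors. Diagonal matrices have cost $0$. Cost is subadditive under products, and a bound on the cost passes to limits.

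An $m\times m$ matrix is *$r$-simple* if it is a limit of sums of $r$ terms $DTD'$, where $T$ is a continuous Toeplitz matrix and $D,D'$ are constant invertible diagonal matrices.

The first lemma is the bias construction of Anonymous, with continuity recorded.

**Lemma 3.** *Let $W_1,\dots,W_L$ and $b$ be continuous on $\Omega$, and let $\mathcal X$ be bounded. There are continuous biases such that $f_{W_L,\beta_L}\circ\dots\circ f_{W_1,\beta_1}=f_{W_L\cdots W_1,b}$ on $\mathcal X$.*

*Proof.* Assume $L\ge2$. Let $R$ bound all $\|W_j\cdots W_1x\|$ on $\Omega\times\mathcal X$. Let $\omega$ have all entries $R$ over $\mathbb R$, or $(1+i)R$ over $\mathbb C$. Take $\beta_1=\omega$, $\beta_j=\omega-W_j\omega$ for $1<j<L$, and $\beta_L=b-W_L\omega$. By induction, the state after $j<L$ layers is $W_j\cdots W_1x+\omega$. □

**Lemma 4.**

1. *If $U,V$ are disjoint and $C$ is circulant, then $I+P_UCP_V$ has cost at most $1$.*
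2. *Replacing one coordinate by a linear combination of all coordinates has cost at most $1$.*
3. *Let $M$ be $r$-simple of size $m$, with $2m-1\le N$. Index its rows and columns by two intervals of $\{0,\dots,N-1\}$. If $U$ and $V$ are disjoint subsets of the row and column intervals respectively, then $x_U\leftarrow x_U+M_{UV}x_V$ has cost at most $r$.*

*Proof.* For 1, let $E_t$ be diagonal with entries $t^{-1}$ on $U$, $t$ on $V$, and $1$ elsewhere. Then $E_t(I+t^2C)E_t^{-1}\to I+P_UCP_V$ as $t\to0$.

For 2, first scale the coordinate, then apply part 1 with $U$ a singleton. One row of a circulant can be prescribed freely.

For 3, the differences between row and column indices are $2m-1$ consecutive integers, which are distinct modulo $N$. So a Toeplitz matrix on these intervals extends linearly to a circulant, and part 1 applies. Since $U\cap V=\emptyset$, a diagonal conjugation inserts the factors $D$ and $D'$. Composing $r$ such updates adds their matrices. Then pass to the limit. □

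**Lemma 5.** *Let $\Lambda$ be diagonal with distinct entries $\lambda_p$, and let $\mathcal L=\{\sum_{j=0}^{r-1}\Lambda^jH_j: H_j\text{ Hankel}\}$. If two constant square matrices satisfy $\operatorname{rank}G\le r$ and $\ker G\subset\ker G'$, then $TG=G'$ for some $T\in\mathcal L$.*

*Proof.* Suppose that $Z\ne0$ annihilates $\mathcal L$ under the pairing $\sum_{p,q} Z_{pq}T_{pq}$. On each antidiagonal $p+q=a$, we have $\sum_p\lambda_p^jZ_{p,a-p}=0$ for $j<r$. By the Vandermonde determinant, a nonzero antidiagonal has at least $r+1$ nonzero entries. Those on the first nonzero antidiagonal select a submatrix that is triangular with nonzero diagonal, once its columns are reversed. Hence $\operatorname{rank}Z>r$.

The kernel condition gives $G'=XG$ for some $X$. If $G'\notin\mathcal LG$, some $Y$ annihilates $\mathcal LG$ but not $XG$. Then $Z=YG^T$ is nonzero, annihilates $\mathcal L$, and has rank at most $r$. This is a contradiction. □

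**Lemma 6.** *Let $h\ge2$ be even. Let $M$ be block diagonal for a partition into intervals of length at most $2^hk$, with every block of rank at most $k$. Then $M$ is a limit of products of $h$ matrices that are $2k$-simple.*

*Proof.* Call the given partition level $h$. Halve its intervals repeatedly to obtain nested partitions of levels $h-1,\dots,1$. Intervals of level $\ell$ have length at most $2^\ell k$. Put $G_0=I$ and $G_h=M$. For $0<\ell<h$, let $G_\ell$ be the block-diagonal part of $M^*M$ at level $\ell$. Its blocks have rank at most $k$, and its kernel consists of the $x$ with $MP_Qx=0$ for every interval $Q$ of level $\ell$.

Consequently $\ker G_{\ell-1}\subset\ker G_\ell$ for $1\le\ell\le h$. On each interval of level $\ell$, the matrix $G_{\ell-1}$ has rank at most $2k$. For $\ell=1$ this holds because the interval has length at most $2k$.

*Continuous choice.* Let $\Lambda=\operatorname{diag}(1,2,\dots)$. At each point of $\Omega$, Lemma 5, applied block by block, solves $TG_{\ell-1}=G_\ell$ with
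$$T=\sum_{j=0}^{2k-1}\Lambda^jH_j,\qquad H_j\text{ block diagonal at level }\ell\text{, with Hankel blocks}.\tag{2}$$
Given $\eta_\ell>0$, the same $H_j$ satisfy $\|TG_{\ell-1}-G_\ell\|<\eta_\ell$ near that point. This inequality is convex in the $H_j$. A finite partition of unity therefore gives continuous $H_j$, and a matrix $T_\ell$ of the form (2), that satisfy it on all of $\Omega$.

Choose $T_h,T_{h-1},\dots,T_1$ in this order. Given $\eta>0$, take $\eta_\ell$ so small that $\eta_\ell\sup_\Omega\|T_h\cdots T_{\ell+1}\|<\eta/h$. Then
$$T_h\cdots T_1-M=\sum_{\ell=1}^hT_h\cdots T_{\ell+1}\,(T_\ell G_{\ell-1}-G_\ell)$$
has norm less than $\eta$.

*All blocks at once.* Let $H$ be block diagonal with Hankel blocks. The sets $Q+Q$ are disjoint for distinct intervals $Q$. So there is one sequence $(c_a)$, zero at unused indices, such that $H_{pq}=c_{p+q}$ whenever $p$ and $q$ lie in the same interval. Let $\psi(x)=\sum_\xi|x-\xi|$, where $\xi$ runs over the half-integers that separate consecutive intervals. The number
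$$\psi(p)+\psi(q)-2\psi\big(\tfrac{p+q}2\big)$$
is zero if $p$ and $q$ lie in the same interval, and positive otherwise. Hence
$$H_{pq}=\lim_{t\to0^+}\ t^{\psi(p)}\cdot\Big(c_{p+q}\,t^{-2\psi((p+q)/2)}\Big)\cdot t^{\psi(q)}.$$
The middle factor is Hankel, and the outer factors are constant invertible diagonal matrices.

Let $J$ reverse the order of all coordinates. Multiplying a Hankel matrix by $J$ on either side makes it Toeplitz, and conjugation by $J$ preserves diagonal matrices. So $JT_\ell$ and $T_\ell J$ are $2k$-simple. Since $h$ is even,
$$T_h\cdots T_1=(T_hJ)(JT_{h-1})\cdots(T_2J)(JT_1).\qquad\square$$

*Proof of Proposition 3.* Take $\Omega=\mathcal T_k$. Let $h$ be the least even integer that is at least $\max(2,\log(n/k))$, so $h\le\log(n/k)+2$. Lemma 6, with a single block, gives $2k$-simple matrices with $\|S_h\cdots S_1-A\|<\epsilon/2$.

If $S$ is $2k$-simple of size $n$, the following operations send $(x,0)$ to $(Sx,0)$.

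1. Add $(Sx)_p$ to coordinate $n-1+p$ for $p=1,\dots,n-1$. By Lemma 4, this costs at most $2k$.
2. Replace coordinate $n-1$ by $(Sx)_0$. This costs at most $1$.
3. Set coordinates $0,\dots,n-2$ to zero, and shift cyclically by $n-1$ places to the left. This costs at most $1$.

Do this for $S_1,\dots,S_h$. Approximate the resulting matrix within $\epsilon/2$ by a continuous product with $(2k+2)h$ circulants. Multiply its leftmost diagonal by the projection onto the first $n$ coordinates. The product then sends $(x,0)$ to $(\tilde Ax,0)$, where $\|\tilde A-A\|<\epsilon$.

Counting the rightmost diagonal as one more layer gives depth $(2k+2)h+1$. Lemma 3 supplies continuous biases for which the network computes $f_{\tilde A,b}$. Since ReLU is 1-Lipschitz, the error is less than $\epsilon$. □

### 6.3 Several rules

Below width $2n-1$ we must compute in coordinates that already hold data. In the next two lemmas, $1\le k\le N$.

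**Lemma 7.** *Let $M$ be $N\times N$ and block diagonal for a partition into intervals, with blocks of rank at most $k$. Suppose that $M=P_UMP_V$ for disjoint sets $U,V$. Then $I+M$ has cost $O(k\log(2N/k))$.*

*Proof.* If $N<6$, apply Lemma 4 one row at a time. Otherwise put $m=\lfloor N/6\rfloor$ and cut the coordinates into at most $11$ intervals of length at most $m$. For any two of them, $Q$ and $Q'$, form the piece $P_{Q'}MP_Q$. The product of any two pieces is zero, so $I+M=\prod_{Q,Q'}(I+P_{Q'}MP_Q)$. It suffices to treat one factor.

Enlarge $Q,Q'$ to intervals $X,X'$ of length $m$, with $X=X'$ if $Q=Q'$. Let $M'$ be the $X'\times X$ submatrix of the piece. If $Q=Q'$, it is block diagonal with blocks of rank at most $k$. If $Q\ne Q'$, at most one block of $M$ meets both intervals, so $M'$ has rank at most $k$. In either case, Lemma 6 approximates $M'$ by products $S_h\cdots S_1$ of $2k$-simple matrices, with $h=O(\log(2N/k))$ even.

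Among six disjoint intervals of length $m$, at most four meet $X\cup X'$. Let $Y,Z$ be two of the others. Perform the $h$ alternating updates
$$x_Y\leftarrow x_Y+tS_1x_X,\quad x_X\leftarrow x_X+tS_2x_Y,\quad\dots,\quad x_X\leftarrow x_X+tS_hx_Y.$$
The content of $X$ is now a polynomial in $t$ of degree at most $h$. Its coefficient of $t^h$ is $S_h\cdots S_1$ applied to the original $x_X$. Add $t^{-h}x_X$ to $x_Z$, and undo the $h$ updates in reverse order. Let $t\to\infty$, and then let $S_h\cdots S_1\to M'$. This shows that
$$E:\ x_Z\leftarrow x_Z+M'x_X$$
has cost at most $4kh+1$. The same holds for $E^{-1}$.

Identify $Z$ with $X'$ by translation, and let $F$ add to each coordinate of $X'\cap U$ the corresponding coordinate of $Z$. Both $F$ and $F^{-1}$ have cost at most $1$. Apply $F^{-1},E,F,E^{-1}$ in this order. The matrix $M'$ reads only coordinates in $V$, which $F$ leaves unchanged, and its nonzero rows lie in $U$. The net effect is therefore $x_{X'}\leftarrow x_{X'}+M'x_X$, with $x_Z$ restored. □

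Call $W$ *accretive* if $W+W^*$ is positive definite. Accretive matrices are invertible, and their inverses and principal submatrices are accretive.

**Lemma 8.** *If $W$ is accretive of size $m\le N$ and $\operatorname{rank}(W-I)\le k$, then $W\oplus I_{N-m}$ has cost $O(k\log^2(2N/k))$.*

*Proof.* Halve the index interval and write
$$W=\begin{pmatrix}I&0\\W_{21}W_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}W_{11}&0\\0&W'\end{pmatrix}\begin{pmatrix}I&W_{11}^{-1}W_{12}\\0&I\end{pmatrix},\qquad W'=\big((W^{-1})_{22}\big)^{-1}.$$
The off-diagonal blocks have rank at most $k$. Both hypotheses pass to inverses and principal submatrices, so they hold for $W_{11}$ and $W'$.

Repeat on all diagonal blocks simultaneously until the middle factor is diagonal. Round $i=0,\dots,\lceil\log m\rceil-1$ produces two factors of the form in Lemma 7, with block ranks at most $k_i=\min(k,\lceil m/2^i\rceil)$. The total cost is $O(\sum_ik_i\log(2N/k_i))$. There are $O(\log(2N/k))$ rounds with $k_i=k$. Afterwards $k_i$ decreases geometrically, and the remaining rounds contribute $O(k\log(2N/k))$. □

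*Proof of Proposition 4.* Put $m=2n-N-1\ge1$ and $s=\min(k,m)+1=\min(k+1,2n-N)$. Split the $n$ input coordinates into consecutive groups $x_1,x_2,x_3$ of sizes $m$, $1$ and $N-n$. Split $A$ into blocks $A_{ij}$ accordingly. The padding has the same size as $x_3$.

*The cover.* Let $\eta=\epsilon/2$, and choose distinct unit complex numbers $\zeta_1,\dots,\zeta_s$. The closed rays $\rho_j=\{t\zeta_j:t\ge\eta\}$ are disjoint. The matrix $A_{11}$ has at most $s-1$ nonzero eigenvalues, so its spectrum misses one of the rays. By compactness, there is $c>0$ such that the closed sets
$$\Omega_j=\{(A,b)\in\mathcal T_k:\operatorname{dist}(\operatorname{spec}A_{11},\rho_j)\ge c\}$$
cover $\mathcal T_k$. We construct rule $j$ on $\Omega_j$. The Tietze theorem then extends its parameters continuously to $\mathcal T_k$.

*The first block.* On $\Omega_j$, put
$$B=A_{11}-\eta\zeta_jI=-\eta\zeta_jW,\qquad W=I-A_{11}/(\eta\zeta_j).$$
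The spectrum of $W$ avoids $(-\infty,0]$. Its principal square root $R$ is therefore continuous and has spectrum in the open right half-plane. The Lyapunov equation $R^*P+PR=2I$ has the unique solution
$$P=2\int_0^\infty e^{-tR^*}e^{-tR}\,dt.$$
This solution is positive definite. It is continuous because it solves a nonsingular linear system with continuous coefficients. Both $P^{-1}$ and $PR$ are accretive, and $W=(P^{-1}\cdot PR)^2$.

At each point of $\Omega_j$, the space $\operatorname{im}A_{11}+\operatorname{im}A_{11}^*$ has dimension at most $2k$. The matrices $W$, $R$ and $P$ preserve it and are the identity on its orthogonal complement. So $P^{-1}-I$ and $PR-I$ have rank at most $\min(2k,N)$. By Lemma 8, and since $N<2n$, the matrix $B\oplus I$ has cost $O(k\log^2(2n/k))$.

*The whole matrix.* Let $\tilde A$ be $A$ with $A_{11}$ replaced by $B$, so that $\|\tilde A-A\|=\eta$. The following operations send $(x,0)$ to $(y,0)$, where $y=\tilde Ax$.

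1. Add $y_3=A_{31}x_1+A_{32}x_2+A_{33}x_3$ to the padding, using Lemma 7 with a single block.
2. Multiply $x_1$ by $B$, and then add $A_{12}x_2+A_{13}x_3$ to it, again using Lemma 7. The first group now holds $y_1$.
3. Using Lemma 4, replace the single coordinate $x_2$ by
$$y_2=A_{21}B^{-1}(y_1-A_{12}x_2-A_{13}x_3)+A_{22}x_2+A_{23}x_3.$$
4. Set the third group to zero, add the padding to it, and set the padding to zero. This costs at most $1$.

All coefficients are continuous on $\Omega_j$. The total cost is $O(k\log^2(2n/k))$, independently of $\epsilon$. Approximate the resulting matrix to error less than $\epsilon/2$ by a continuous diagonal-circulant product, and apply Lemma 3. The rule obtained has error less than $\epsilon$ on $\Omega_j$. □
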